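# Sharp Outlier Tolerance of $\ell_m$-Norm Maximization for Dual Principal Component Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dual principal component pursuit (DPCP) estimates the normal of a hyperplane in $\mathbb R^n$ from $N_1$ inliers hidden among $N_2$ outliers. Hu and Liu proposed solving it by maximizing the $\ell_m$-norm of the whitened data. In experiments, their model tolerates about $N_1^2$ outliers and works better with $m=3$ than with $m=4$. We determine the exact recovery threshold of this model for every $m>2$, for high-dimensional Gaussian or spherical data with a vanishing fraction of inliers. At the threshold, the global solution jumps from a direction orthogonal to the normal to one correlated with it. For $3\le m\le4$ we find the limiting angle and the outlier tolerance explicitly. Without noise and with $N_1\gg n^{m/2}$, the tolerance is $N_2\approx0.275N_1^2/n$ for $m=3$ and $N_2\approx0.190N_1^2/n$ for $m=4$, and it decreases strictly in between. Under strong noise the ranking of the two exponents is reversed.

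**Keywords:** dual principal component pursuit; $\ell_m$-norm maximization; phase transition; projection pursuit; spherical spin glass

## 1. Introduction

We study the global solutions of the optimization problem

$$
\max_{w\in\mathbb R^n}\ K(w):=\frac{\frac1N\sum_{i=1}^N|y_i^\top w|^m}{\big(\frac1N\sum_{i=1}^N(y_i^\top w)^2\big)^{m/2}}\qquad\text{s.t.}\quad w^\top w=1, \tag{1}
$$

where $m>2$. The data matrix $Y=[y_1,\dots,y_N]$ contains $N_1$ inliers, which lie on or near a hyperplane with unit normal $b$, and $N_2=N-N_1$ outliers.

Dual principal component pursuit (DPCP) [2] estimates $b$ by minimizing $\|Y^\top w\|_1$ over the sphere. For random data, Zhu *et al.* [3] proved exact recovery with $O(N_1^2/(n^2\log^2n))$ outliers. Following work on dictionary learning [4,5], Hu and Liu [1] replaced this nonsmooth problem by the maximization of $\|Y^\top w\|_m$ subject to $w^\top YY^\top w=1$. Up to the scaling of $w$, this is (1).

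Their experiments suggest that recovery by (1) is only approximate, that it survives about $N_1^2$ outliers, and that $m=3$ is better than $m=4$. Their theorems concern a penalty model and an algorithm, and do not address recovery. We therefore ask: *exactly how many outliers does (1) tolerate, how large is its error, and which exponent is best?*

For $m=4$, $K$ is the sample kurtosis. Auddy and Yuan [6] showed that maximizing it in independent component analysis is consistent for $N\gg n^2$ and inconsistent for $N\ll n^2$. They assume that the excess kurtosis stays away from zero, which fails when $N_1=o(N)$. Improving on [7], Al-Ghattas *et al.* [8] bounded the uniform deviation of $\sum_i|y_i^\top w|^m$ by a multiple of $\sqrt{nN}+n^{m/2}$. This identifies the relevant scales but does not locate the maximizer. For a weak signal in another mixture model, Grozavescu and Girolami [9] gave a sufficient sample size and left open a lower bound for the empirical optimizer. Spectral methods for related planted problems are analyzed in [10], and projection pursuit without a signal in [11–13].

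The closest exact result is that of Jagannath *et al.* [14], who found a discontinuous transition for maximum likelihood in the spiked Gaussian tensor model. There the noise is a Gaussian polynomial with the same degree as the signal. In (1) the noise is not Gaussian, and a single sample can dominate it. Moreover, for $m=3$ the signal and the noise are different infinite mixtures of degrees.

### 1.1. Contribution

We reduce (1) to a deterministic problem in two variables (Theorem 2). This gives the critical number of inliers, including its constant, for every $m>2$ and every noise level (Theorem 3). To our knowledge, no such threshold was known for (1), even for the sample kurtosis.

For $3\le m\le4$ we then compute the tolerance and the error explicitly (Theorem 4). Without noise and above the threshold, the angle $\theta$ between the solution and $\pm b$ satisfies

$$
\sin\theta-\sin^{m-1}\theta=\kappa_m\frac{\sqrt{nN_2}}{N_1}+o_P(1),\qquad \kappa_3^2=\frac{3\pi}8-1,\quad\kappa_4^2=\frac23 .
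$$

Finally, $m=3$ is the best exponent in $[3,4]$ without noise, whereas $m=4$ beats $m=3$ under strong noise (Corollary 5).

The proofs use several known ideas. Optimizing over slices of fixed overlap follows [14], and the ground state formula is from [15,16]. The Lindeberg comparison with a spin glass follows [17,18]. Separating large from small projections follows [19].

### 1.2. Notations and Terminologies

**Norms and moments:** $\|\cdot\|$ is the Euclidean or operator norm, $\mathbb S$ is the unit sphere of $\mathbb R^n$, and $P_V$ is the orthogonal projection onto $V$. For $g\sim\mathcal N(0,1)$, we put $\mu_t=\mathbb E|g|^t$ and $\mu=\mu_m$.

**Asymptotics:** All limits are taken as $n\to\infty$, and $o_P$ refers to convergence in probability. The positive constants $c,C$ depend only on $m$ and the noise level, and may change from line to line.

## 2. Model Description

### 2.1. Random Data for DPCP Problems

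Fix $m>2$ and a noise level $\sigma\in[0,1)$, and put $\rho=1-\sigma^2$. Draw independent vectors $x_i\sim\mathcal N(0,I_n-\rho bb^\top)$ for the inliers and $x_i\sim\mathcal N(0,I_n)$ for the outliers. All results hold both in the *Gaussian model* $y_i=x_i$ and in the *spherical model* $y_i=\sqrt n\,x_i/\|x_i\|$. The latter normalizes the samples as in [1,3]. Throughout, we assume

$$
N/n\to\infty,\qquad \log N=O(\log n),\qquad N_1/N\to0. \tag{2}
$$

Let $\hat w$ be any global solution of (1), and let $\theta=\arccos|b^\top\hat w|$. We write $\bar\mu=\mathbb E|y^\top w|^m$ for an outlier $y$ and $w\in\mathbb S$, so that $\bar\mu\to\mu$.

### 2.2. Equivalence with a Two-Variable Problem

Linearizing the quotient (1) leads to the function $\psi(x)=|x|^m-\mu-\frac m2\mu(x^2-1)$. With $c_k=(-1)^k\binom{m/2}k$ and $\omega_k=4^k/\binom{2k}k$, define

$$
\varphi(u)=(1-u)^{m/2}-1+\frac m2u=\sum_{k\ge2}c_ku^k,\qquad \xi(t)=\mu^2\sum_{k\ge2}\omega_kc_k^2t^{2k}.
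$$

The function $\varphi$ describes the signal, because $\mathbb E\psi(\sqrt{1-u}\,g)=\mu\varphi(u)$. The function $\xi$ describes the noise. Indeed, the Hermite coefficients $\mathbb E[|g|^m\mathrm{He}_{2k}(g)]=\mu\, m(m-2)\cdots(m-2k+2)$ give $\xi(t)=\mathbb E\psi(g)\psi(g')$ for standard Gaussians with correlation $t$. Computing the second moments of $\psi(g)$, $\psi'(g)$ and $\psi''(g)$ yields

$$
\xi(1)=\mu_{2m}-\Big(1+\frac{m^2}2\Big)\mu^2,\quad \xi'(1)=m^2(\mu_{2m-2}-\mu^2),\quad \xi''(1)=m^2\big((m-1)^2\mu_{2m-4}-\mu^2\big). \tag{3}
$$

Call a function $\chi$ on $[q,1]$ *admissible* if it is positive, continuous, nonincreasing and concave. Put $\mathcal E(1)=0$ and, for $0\le q<1$,

$$
\mathcal E(q)=\inf_{\chi\text{ admissible}}\mathcal P_q(\chi),\qquad \mathcal P_q(\chi)=\frac12\Big[\xi'(q)\chi(q)+\int_q^1\Big(\xi''\chi+\frac1\chi\Big)dt\Big].
$$

**Proposition 1.** *The function $\mathcal E$ is continuous on $[0,1]$, with $\mathcal E(0)>0$ and $\mathcal E(q)\le(1-cq)\mathcal E(0)$. If $1-q\le\xi'(1)/\xi''(1)$, then $\mathcal E(q)=\sqrt{\xi'(1)(1-q)}$.*

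For $0\le s\le q\le1$, define

$$
F(s,q)=N_1\mu\varphi(\rho s)+n^{m/2}(q-s)^{m/2}+\sqrt{nN}\,\mathcal E(q),\qquad \Lambda=N_1+n^{m/2}+\sqrt{nN}.
$$

Here a unit vector spends a share $s$ of its squared length on the normal and a share $q-s$ on one sample. It uses the rest to fit the fluctuations of the outliers.

**Theorem 2.** (Equivalence) *Under (2),*

$$
\sup_{0\le s\le1}\Big|\max_{w\in\mathbb S,\ (b^\top w)^2=s}N\big(K(w)-\bar\mu\big)-\max_{s\le q\le1}F(s,q)\Big|=o_P(\Lambda).
$$

Appendix A proves both statements.

## 3. Phase Transition

### 3.1. Sharp Threshold

Let $U=\max_qF(0,q)$, the best value attainable orthogonally to $b$. Define

$$
N_*=\inf_{0<q\le1}\frac{U-\sqrt{nN}\,\mathcal E(q)}{\mu\varphi(\rho q)},\qquad \alpha_m=\inf_{0<q\le1}\frac{\mathcal E(0)-\mathcal E(q)}{\mu\varphi(\rho q)}. \tag{4}
$$

**Theorem 3.** (Sharp threshold) *Assume (2). There is $q_0=q_0(m,\sigma)>0$ such that the following hold for each fixed $\delta\in(0,1)$.*

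1. *If $N_1\le(1-\delta)N_*$, then $\cos\theta\to0$ in probability.*
2. *If $N_1\ge(1+\delta)N_*$, then $\cos^2\theta\ge q_0-o_P(1)$. In this case, $\theta\to0$ in probability if and only if $N_1^2/(nN)\to\infty$.*
3. *If $N\ge Cn^{m-1}$, then $N_*=\alpha_m\sqrt{nN}$, where $0<\alpha_m<\infty$.*
4. *If $N=o(n^{m-1})$, then $N_*\sim n^{m/2}/(\mu\varphi(\rho))$. If also $N_1\le(1-\delta)N_*$, then $\max_i|y_i^\top\hat w|/\|y_i\|\to1$ in probability.*

The proof is in Appendix B. Since $q_0$ does not depend on $\delta$, the transition is discontinuous. For $N_1\gg n^{m/2}$ it occurs at $N_2\sim N_1^2/(\alpha_m^2n)$, which makes the quadratic law seen in [1] precise. With $N_1=o(n^{m/2})$ inliers, the model fails throughout the regime (2).

### 3.2. Explicit Formulas and the Choice of $m$

Using (3), put $\nu=\xi'(1)/\xi(1)$. Define $z>0$, $\gamma$ and $\kappa_m$ by

$$
\frac{(1+z)\log(1+z)-z}{z^2}=\frac1\nu,\qquad \gamma=\frac{\sqrt{1+z}\,\log(1+z)}z,\qquad \kappa_m=\sqrt{\frac{\mu_{2m-2}}{\mu^2}-1}. \tag{5}
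$$

**Theorem 4.** (Explicit tolerance and error) *Assume (2) and $3\le m\le4$. Then Theorem 3 holds with $q_0=0.7$, and*

$$
\alpha_m=m\kappa_m\min_{0.7\le q\le1}\frac{\gamma-\sqrt{1-q}}{\varphi(\rho q)}. \tag{6}
$$

*If $N_1\ge(1+\delta)N_*$ and $N_1/\sqrt{nN}\to\alpha\in(0,\infty]$, then $\sin\theta$ converges in probability to the smallest root in $[0,1]$ of*

$$
D(x):=\rho x\Big[1-(\sigma^2+\rho x^2)^{m/2-1}\Big]=\frac{\kappa_m}\alpha. \tag{7}
$$

**Corollary 5.** (Choice of the exponent) *If $\sigma=0$ and $3\le m<m'\le4$, then for every sequence $N$ allowed by (2),*

$$
\limsup\frac{N_*(m)}{N_*(m')}\le\frac{\alpha_m}{\alpha_{m'}}<1.
$$

*If $\sigma$ is sufficiently close to $1$, then $\alpha_4<\alpha_3$.*

Both results are proved in Appendix C.

## 4. Numerical Examples

Table 1 evaluates the formulas at the two exponents tested in [1]. Its entries are limiting values, and no simulation is involved.

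**Table 1.** Thresholds and errors for $\sigma=0$.

| | $m=3$ | $m=4$ |
|---|---|---|
| $N_*$ when $N=o(n^{m-1})$ | $\sqrt{\pi/2}\;n^{3/2}$ | $n^2/3$ |
| $z$ | 4.378 | 4.116 |
| $\gamma$ | 0.8911 | 0.8970 |
| $\alpha_m$ | 1.907 | 2.295 |
| Critical $nN_2/N_1^2$ when $N_1\gg n^{m/2}$ | 0.275 | 0.190 |
| $\sin\theta$ as $\alpha\downarrow\alpha_m$ | 0.331 | 0.442 |
| $\sin\theta$ at $\alpha=3$ | 0.169 | 0.299 |

Thus $m=3$ tolerates about 45% more outliers than $m=4$. As a check, $m=4$ gives $\mu\varphi(q)=3q^2$ and $\xi(t)=24t^4$. Accordingly, $\sqrt{3/8}\,\alpha_4\approx1.406$ is the threshold of [14] for tensors of order four.

## 5. Conclusions

We determined when the global solution of the $\ell_m$-norm model for DPCP recovers the normal. For $3\le m\le4$ we also found its error, which explains the three experimental observations of [1]. For other exponents the threshold is given by the variational formula (4), which we have not evaluated. We do not claim that a local method, such as the algorithm of [1], finds the global solution whenever that solution is informative.

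## Appendix A. Proof for Proposition 1 and Theorem 2

We use standard tools from [20]: the inequalities of Hoeffding, McDiarmid and Sudakov–Fernique, norm and covariance bounds for sub-Gaussian matrices, and Dudley's bound. The last of these gives the following.

**(D)** Let $\Delta$ be a centered Gaussian field on a subset of $\mathbb S$ or $\mathbb S\times\mathbb S$. Suppose that it is $C$-Lipschitz as a map into $L^2$ and has variance at most $d^2$. Then $\mathbb E\sup|\Delta|\le\varepsilon(d)\sqrt n$, where $\varepsilon(d)\to0$ as $d\to0$.

We also use Theorem 1 of Chen and Sen [15], with their $L-\int_0^t\alpha$ written as $\chi(t)$.

**(CS)** Let $\xi_0$ be a polynomial with nonnegative coefficients and no constant or linear term, and let $h\ge0$. Let $H_0$ be a centered Gaussian field on the unit sphere of $\mathbb R^d$ with covariance $\xi_0(u^\top u')$. Then

$$
\lim_{d\to\infty}\frac{\mathbb E\max_u\big(H_0(u)+h\sqrt d\,u_1\big)}{\sqrt d}=\frac12\inf_{\chi\text{ admissible on }[0,1]}\Big[h^2\chi(0)+\int_0^1\Big(\xi_0''\chi+\frac1\chi\Big)\Big].
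$$

Let $H$ be the centered Gaussian field on $\mathbb S$ with covariance $\xi(w^\top w')$. For a subspace $V$ and $v\in V$ with $\|v\|\le1$, define the slice $\Sigma(V,v)=\{w\in\mathbb S:P_Vw=v\}$.

**Lemma A1.** *The function $\mathcal E$ is continuous. Uniformly over subspaces $V$ of bounded dimension and over $v$,*

$$
n^{-1/2}\,\mathbb E\max_{\Sigma(V,v)}H=\mathcal E(\|v\|^2)+o(1).
$$

**Proof.** The left side depends only on $n$, $\dim V$ and $q=\|v\|^2$, and it vanishes for $q=1$. Fix $q<1$. An admissible $\chi$ satisfies $\chi(t)\ge\chi(q)(1-t)/(1-q)$, so

$$
2\mathcal P_q(\chi)\ge\chi(q)\frac{\xi(1)-\xi(q)}{1-q}\ge\xi(1)\chi(q). \tag{A1}
$$

First replace $\xi$ by its Taylor polynomial $\xi_J$ of degree $J\ge4$. Writing $w=v+\sqrt{1-q}\,u$, the covariance on the slice is $\xi_J(q+(1-q)u^\top u')$. Its constant term does not affect the expected maximum. Its linear term corresponds to $hG^\top u$, where $G$ is an independent standard Gaussian vector in $V^\perp$ and $h^2=(1-q)\xi_J'(q)$. By rotation invariance and concentration of $\|G\|$, (CS) applies. Mapping $[0,1]$ affinely onto $[q,1]$ and multiplying $\chi$ by $1-q$ turns the limit into $\inf\mathcal P_q$, with $\xi_J$ in place of $\xi$.

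Now let $J\to\infty$, so that $\epsilon_J=\xi'(1)-\xi_J'(1)\to0$. By Sudakov–Fernique, the omitted field has expected maximum at most $\sqrt{n\epsilon_J}$. The two functionals differ by a number in $[0,\epsilon_J\chi(q)/2]$, and (A1) for $\xi_J$ bounds $\chi(q)$ on near-minimizers. This proves convergence for each $q$.

Finally, match two slices through the common variable $u$. By (D), the left side is equicontinuous in $q$. Hence the convergence is uniform and the limit is continuous. □

**Proof of Proposition 1.** We have $\mathcal E(0)\ge\int_0^1\sqrt{\xi''}>0$. If $\chi$ is admissible on $[0,1]$, then $\int_0^q\xi''\chi\ge\xi'(q)\chi(q)$. Its restriction therefore satisfies $\mathcal P_q(\chi)\le\mathcal P_0(\chi)-q/(2\chi(0))$. By (A1), $\chi(0)\le C$ on near-minimizers, and so $\mathcal E(q)\le(1-cq)\mathcal E(0)$.

Next, let $\chi_0$ be admissible with $\int_q^1\chi_0^{-2}=\xi'(1)$, and put $\Gamma(t)=\xi'(t)-\int_q^t\chi_0^{-2}$. The inequality $1/\chi\ge2/\chi_0-\chi/\chi_0^2$ and integration by parts give

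$$
\mathcal P_q(\chi)\ge\int_q^1\frac1{\chi_0}-\frac12\int_q^1\Gamma\chi',\qquad\text{with equality for }\chi=\chi_0. \tag{A2}
$$

Take the constant $\chi_0=\sqrt{(1-q)/\xi'(1)}$. If $1-q\le\xi'(1)/\xi''(1)$, then $\Gamma$ decreases to $\Gamma(1)=0$. Thus $\Gamma\chi'\le0$, and $\chi_0$ is optimal. □

We now turn to the data. In both models, $\mathbb P(|y_i^\top w|>u)\le Ce^{-cu^2}$ for $w\in\mathbb S$. In the spherical model this holds because $|y_i^\top w|\le\sqrt n$ and $\mathbb P(\|x_i\|<\sqrt n/2)\le e^{-cn}$.

**Lemma A2.** *With probability tending to one, the following hold.*

(a) *The Gram matrix of $b,y_1/\sqrt n,\dots,y_N/\sqrt n$ is entrywise within $o(1)$ of the identity.*

(b) *$\sum_{i\in I}(y_i^\top w)^2\le C\big(n+|I|\log(eN/|I|)\big)$ for all nonempty index sets $I$ and all $w\in\mathbb S$.*

(c) *$S(w):=\frac1N\sum_i(y_i^\top w)^2$ satisfies $\sup_{\mathbb S}|S-1|\le C\big(N_1/N+\sqrt{n/N}\big)$.*

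**Proof.** Gaussian tail bounds and a union bound give (a), together with $\max_i|\|x_i\|/\sqrt n-1|=o(1)$. A standard Gaussian $n\times k$ matrix has norm above $\sqrt n+\sqrt k+t$ with probability at most $e^{-t^2/2}$. Take $t^2=2n+2k\log(eN/k)$ and sum over all index sets. This gives (b), since the inliers $x_i$ are images of standard Gaussian vectors under one contraction. For (c), the outliers are isotropic and sub-Gaussian, so they contribute $N_2+O(\sqrt{nN})$ to $NS(w)$. The inliers contribute $O(n+N_1)$. □

Put $V_I=\operatorname{span}(b,y_i:i\in I)$. By (a), uniformly over sets $I$ of bounded size and $w\in\mathbb S$,

$$
\|P_{V_I}w\|^2=(b^\top w)^2+\frac1n\sum_{i\in I}(y_i^\top w)^2+o(1). \tag{A3}
$$

Let $\bar\psi$ be $\psi$ with $\bar\mu$ in place of $\mu$, so that $\mathbb E\bar\psi(y^\top w)=0$ for an outlier $y$. Put $\ell=\log(N/n)$ and $T=C_0\sqrt\ell$, where $C_0$ is a large constant. Split

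$$
\bar\psi=\tau+\zeta,\qquad \tau(x)=\bar\psi(\min\{|x|,T\}).
$$

For large $n$ we have $0\le\zeta(x)\le|x|^m\mathbf 1_{\{|x|>T\}}$, and hence $|\mathbb E\tau(y^\top w)|\le n/N$ for an outlier. Both $|\tau|$ and its Lipschitz constant are at most $M:=CT^m$. Any fixed power of $M$ or $\ell$ is negligible against any positive power of $N/n$. Also,

$$
\sum_i|\tau(y_i^\top w)-\tau(y_i^\top w')|\le M\sqrt N\,\|Y\|\,\|w-w'\|. \tag{A4}
$$

Here $\|Y\|\le C\sqrt N$ by (b). For the submatrix of outliers the same bound holds in expectation.

**Lemma A3.** *Fix $\eta\in(0,1)$ and let $I(w)=\{i:|y_i^\top w|>\eta\sqrt n\}$. On the event of Lemma A2, for large $n$ and all $w\in\mathbb S$,*

$$
|I(w)|\le2/\eta^2,\qquad \sum_{i\notin I(w)}\zeta(y_i^\top w)\le C\eta^{m-2}n^{m/2}+Cn .
$$

**Proof.** If the first bound failed, any $\lfloor2/\eta^2\rfloor+1$ elements of $I(w)$ would contradict (A3). Let $k(u)$ count the indices with $|y_i^\top w|>u$. By (b), $k(u)u^2\le Cn+Ck(u)\log(eN/k(u))$. Therefore $k(u)\le Cn/u^2+eNe^{-cu^2}$. Sum $(2u)^mk(u)$ over $u=2^jT<\eta\sqrt n$, $j\ge0$. The first terms give at most $C\eta^{m-2}n^{m/2}$. The second terms give at most $CNe^{-cT^2/2}\le Cn$. □

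**Lemma A4.** *Let $X(w)=\sum_i\tau(y_i^\top w)$, summed over $N'\le N$ outliers. Uniformly over $N'$ and over deterministic nonempty closed sets $A\subset\mathbb S$,*

$$
\mathbb E\max_AX=\sqrt{N'}\;\mathbb E\max_AH+o(\sqrt{nN}).
$$

**Proof.** Take an $(n/N)$-net $A_0\subset A$ with $\log|A_0|\le2n\ell$. By (A4), passing to $A_0$ and centering the summands changes the expected maximum by $O(Mn)$.

Put $\lambda=(n/N)^{1/3}$ and $f(x)=\lambda^{-1}\log\sum_{w\in A_0}e^{\lambda x_w}$. Then $f$ is within $2n\ell/\lambda$ of the maximum. Let $\langle\cdot\rangle_x$ denote the average with weights proportional to $e^{\lambda x_w}$. Differentiation and Jensen's inequality give

$$
\Big|\frac{d^3}{dt^3}f(x+th)\Big|\le8\lambda^2\langle|h|^3\rangle_{x+th}\le8\lambda^2\langle|h|^3e^{\lambda th}\rangle_x\langle e^{-\lambda th}\rangle_x .
$$

Let $h$ be independent of $x$, and be either a centered summand or a centered Gaussian vector with the same covariance. Since $\lambda M\le1$, the right side has expectation at most $C\lambda^2M^3$ for $t\in[0,1]$. Replace the summands by such Gaussian vectors one at a time. The first two Taylor terms agree in expectation, so the total error is at most

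$$
C\big(n\ell/\lambda+N\lambda^2M^3\big)=C(\ell+M^3)(n/N)^{1/6}\sqrt{nN}=o(\sqrt{nN}).
$$

The resulting field is $\sqrt{N'}\tilde H$, where $\tilde H$ is Gaussian with the covariance of $w\mapsto\tau(y^\top w)$.

Let $\mathcal W$ be an isonormal Gaussian process over $L^2$ of the law of one outlier $x$, and let $y$ be the corresponding sample. Realize

$$
\tilde H(w)=\mathcal W\big(\tau(y^\top w)-\mathbb E\tau(y^\top w)\big),\qquad H(w)=\mathcal W\big(\psi(x^\top w)\big).
$$

Both fields are $C$-Lipschitz into $L^2$, because $|\tau'(u)|+|\psi'(u)|\le C(1+|u|^{m-1})$. The difference $\tau(y^\top w)-\psi(x^\top w)$ tends to zero in probability, has bounded fourth moment, and has a law independent of $w$. Thus $\tilde H-H$ has uniformly vanishing variance. By (D), replacing $\tilde H$ by $H$ and then $A_0$ by $A$ costs $o(\sqrt n)$. □

Let $X_{\rm out}(w)$ and $X_{\rm in}(w)$ be the sums of $\tau(y_i^\top w)$ over the outliers and the inliers, respectively.

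**Lemma A5.** *For fixed $k$, uniformly over $|I|\le k$ and $v\in V_I$ with $\|v\|\le1$,*

$$
\max_{\Sigma(V_I,v)}X_{\rm out}=\sqrt{nN}\,\mathcal E(\|v\|^2)+o_P(\sqrt{nN}).
$$

*Moreover, $X_{\rm in}(w)=N_1\mu\varphi(\rho(b^\top w)^2)+o_P(\Lambda)$ uniformly on $\mathbb S$.*

**Proof.** Fix $I$, condition on $(y_i)_{i\in I}$, and delete these samples from $X_{\rm out}$ at a cost of at most $kM$. For fixed $v$, Lemmas A1 and A4 give the asserted value for the conditional mean. By McDiarmid's inequality, a deviation above $n^{1/4}\sqrt N$ has probability at most $2\exp(-\sqrt n/(2M^2))$. By (2), this is smaller than every negative power of $N$. We may thus take a union bound over $I$ and over an $N^{-2}$-net of the unit ball of $V_I$. Moving $v$ by $N^{-2}$ moves the slice by at most $3/N$ in Hausdorff distance. By (A4) this costs $O(M)$, which proves the first claim.

For an inlier, $x_i^\top w$ is Gaussian with variance $1-\rho(b^\top w)^2$. Uniform integrability gives $\mathbb E\tau(y_i^\top w)=\mu\varphi(\rho(b^\top w)^2)+o(1)$, uniformly in $w$. Hoeffding's inequality on an $(n/N)$-net, together with (A4), bounds the fluctuation of $X_{\rm in}$ by $CM(\sqrt{N_1n\ell}+n)$ with probability tending to one. This is $o(\Lambda)$, since $\sqrt{N_1n}\le(n/N)^{1/4}\Lambda$. □

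**Proof of Theorem 2.** With $\Psi(w)=\sum_i\bar\psi(y_i^\top w)$, we have the identity

$$
N\big(K(w)-\bar\mu\big)=\frac{\Psi(w)-N\bar\mu\,\varphi(1-S(w))}{S(w)^{m/2}}. \tag{A5}
$$

By Lemma A2(c), the denominator tends to $1$ uniformly and the subtracted term is $O(N_1^2/N+n)=o(\Lambda)$. It therefore suffices to prove the theorem with $\Psi$ in place of $N(K-\bar\mu)$.

For the upper bound, take $w$ with $(b^\top w)^2=s$. Put $I=I(w)$ and $q=\|P_{V_I}w\|^2\ge s$. Lemmas A3 and A5 give, uniformly in $w$,

$$
\Psi(w)\le N_1\mu\varphi(\rho s)+\sqrt{nN}\,\mathcal E(q)+\sum_{i\in I}|y_i^\top w|^m+C\eta^{m-2}\Lambda+o_P(\Lambda). \tag{A6}
$$

By (A3), the sum is at most $\big(\sum_{i\in I}(y_i^\top w)^2\big)^{m/2}=n^{m/2}\big((q-s)^{m/2}+o(1)\big)$. Since $\eta$ is arbitrary, the upper bound follows.

For the lower bound, take any $s\le q$ and $I=\{1\}$. Let $u$ be the unit vector along $P_{b^\perp}y_1$, and put $v=\sqrt s\,b+\sqrt{q-s}\,u$. On $\Sigma(V_I,v)$ we have $(b^\top w)^2=s$ and $y_1^\top w=\sqrt n(\sqrt{q-s}+o(1))$. Hence $\zeta(y_1^\top w)=n^{m/2}\big((q-s)^{m/2}+o(1)\big)$ there. The other terms $\zeta(y_i^\top w)$ are nonnegative. By Lemma A5, the maximum of $\Psi$ on this slice is at least $F(s,q)-o_P(\Lambda)$, uniformly in $s$ and $q$. □

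## Appendix B. Proof for Theorem 3

We have $U\ge\max\{n^{m/2},\sqrt{nN}\,\mathcal E(0)\}$, so Proposition 1 gives

$$
U-\sqrt{nN}\,\mathcal E(q)\ge cqU. \tag{A7}
$$

Since $\varphi(u)\le Cu^2$, the quotient defining $N_*$ is at least $cU/q$. At $q=1$ it equals $U/(\mu\varphi(\rho))$. Its infimum is therefore attained at some $q_*\ge q_0(m,\sigma)>0$. It also follows that $N_*$, $U$ and $n^{m/2}+\sqrt{nN}$ have the same order.

Put $\hat s=\cos^2\theta$. By Theorem 2, there is $\hat q\ge\hat s$ with $F(\hat s,\hat q)\ge\max F-o_P(\Lambda)$. Since $F$ is convex in $s$,

$$
F(s,q)\le\frac sqF(q,q)+\Big(1-\frac sq\Big)U, \tag{A8}
$$

where $0/0$ is read as $0$.

*Part 1.* By (4) and (A7), $F(q,q)\le U-\delta\big(U-\sqrt{nN}\,\mathcal E(q)\big)\le(1-c\delta q)U$. Then (A8) gives $F(s,q)\le(1-c\delta s)U$. Since $\max F=U$ and $\Lambda\le CU$, we get $\hat s=o_P(1)$.

*Part 2.* By (4),

$$
F(q,q)\le U+(N_1-N_*)\mu\varphi(\rho q),\qquad\text{with equality at }q=q_*. \tag{A9}
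$$

Here $(N_1-N_*)/\Lambda$ is bounded away from zero, and hence so is $(\max_qF(q,q)-U)/\Lambda$. Thus (A8) forces $\hat q-\hat s=o_P(1)$. Equicontinuity of $F/\Lambda$, followed by (A9), gives

$$
F(\hat s,\hat s)\ge\max_qF(q,q)-o_P(\Lambda),\qquad \hat s\ge q_*-o_P(1). \tag{A10}
$$

Along a subsequence with $N_1/\sqrt{nN}\to\alpha\in(0,\infty]$, it follows that $\hat s$ approaches the set of maximizers of

$$
s\mapsto\mu\varphi(\rho s)+\mathcal E(s)/\alpha. \tag{A11}
$$

For $\alpha=\infty$ this set is $\{1\}$. For finite $\alpha$ it is a closed set not containing $1$, because $\mathcal E$ has infinite slope there by Proposition 1.

*Part 3.* If $N\ge Cn^{m-1}$ with $C$ large, then $q^{m/2}\le q$ and Proposition 1 give $U=\sqrt{nN}\,\mathcal E(0)$. Hence $N_*=\alpha_m\sqrt{nN}$, and this has the order of $U$.

*Part 4.* Here $\sqrt{nN}=o(n^{m/2})$, so $U\sim n^{m/2}$. Since $q_*\ge q_0$, the asymptotics of $N_*$ follow. Below the threshold, $\hat s=o_P(1)$, and (A5) gives $\Psi(\hat w)=(1+o_P(1))n^{m/2}$. By (A6) and (A3),

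$$
\big(1-C\eta^{m-2}-o_P(1)\big)n^{m/2}\le\sum_{i\in I(\hat w)}|y_i^\top\hat w|^m\le(1+o(1))\,n\max_i|y_i^\top\hat w|^{m-2}.
$$

The claim follows because $\eta$ is arbitrary and $\|y_i\|\sim\sqrt n$ uniformly. □

## Appendix C. Proof for Theorem 4 and Corollary 5

Let $3\le m\le4$. Then

$$
d_k:=\frac{c_k}{c_2}=\prod_{j=2}^{k-1}\frac{j-m/2}{j+1}\ge0\qquad(k\ge2).
$$

Write $\xi'(t)/\xi'(1)=\sum_{k\ge2}a_kt^{2k-1}$, where the probability weights $a_k$ are proportional to $2k\omega_kd_k^2$. We have

$$
\frac1\nu=\sum_k\frac{a_k}{2k},\qquad r:=\frac{\xi''(1)}{\xi'(1)}-1=\sum_k(2k-2)a_k .
$$

The ratios $a_{k+1}/a_k$ decrease with $m$, so the weights decrease stochastically. Hence $\nu$ and $r$ are nonincreasing in $m$. At $m=3$, (3) gives

$$
\nu=\frac{27\pi-72}{15\pi-44}<4.105,\qquad r=\frac\pi{3\pi-8}<2.2051,\qquad a_2=\frac4{9\pi-24}\in(0.935,0.936).
$$

The left side of the first equation in (5) equals $\int_0^1t/(1+z-zt)\,dt$ and decreases in $z$. It exceeds $1/4$ at $z=4.1$ and is below $0.2432$ at $z=4.4$. Also, $\gamma=u/\sinh u$ with $u=\frac12\log(1+z)$. Therefore $\gamma$ is nondecreasing in $m$, and throughout $[3,4]$,

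$$
\nu\ge4,\qquad r<2.21,\qquad 4.1<z<4.4,\qquad 0.89<\gamma<0.898. \tag{A12}
$$

Put $\bar{\mathcal E}=\mathcal E/\sqrt{\xi'(1)}$. Rescaling $\chi$ shows that this is the function $\mathcal E$ associated with $\xi/\xi'(1)$. By Proposition 1, $\bar{\mathcal E}(q)=\sqrt{1-q}$ for $q\ge0.69$. In the next two proofs we normalize $\xi'(1)=1$.

**Lemma A6.** $\bar{\mathcal E}(0)=\gamma$.

**Proof.** Apply (A2) with $q=0$ and $\chi_0(t)=(1+z-zt)/\sqrt{1+z}$. Direct integration and (5) give

$$
\int_0^1\chi_0^{-2}=1,\qquad\int_0^1\chi_0^{-1}=\gamma,\qquad\Gamma(t)=\xi'(t)-\frac t{1+z-zt},\qquad\int_0^1\Gamma=0.
$$

The sign of $\Gamma(t)$ is that of $Q(t)-1$, where $Q(t)=(1+z-zt)\sum_ka_kt^{2k-2}$. Since $z<5$, the function $t^2(1+z-zt)$ increases on $[0,0.8]$. Thus $Q$ increases there, starting from $Q(0)=0$. On $[0.8,1)$, Jensen's inequality gives

$$
Q(t)\ge(1+z-zt)t^r\ge(5-4t)t^{5/2}>1.
$$

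The last step holds because $(5-4t)t^{5/2}$ is log-concave, exceeds $1.03$ at $0.8$, and equals $1$ at $1$.

So $\Gamma$ changes sign exactly once, from negative to positive, at some $t_0\in(0,1)$. For concave $\chi$ with right derivative $\chi'$,

$$
-\int_0^1\Gamma\chi'=\int_0^1\Gamma(t)\big(\chi'(t_0)-\chi'(t)\big)dt\ge0,
$$

with equality for the affine function $\chi_0$. □

**Lemma A7.** *Let $a=(\gamma-\sqrt{0.2})/0.64$. Then $\gamma-\bar{\mathcal E}(q)>aq^2$ for $0<q\le0.7$.*

**Proof.** By (A12), $0.69<a<0.71$. For $y>0$, insert a multiple of $1+y(1-t)/(1-q)$ into $\mathcal P_q$ and optimize the multiple. Since $\xi(1)-\xi(q)\le1/\nu$, we obtain

$$
\bar{\mathcal E}(q)^2\le\Big(1-q+\frac y\nu\Big)\frac{\log(1+y)}y .
$$

For $q\le0.25$, take $y=z$. Then $\bar{\mathcal E}(q)^2\le\gamma^2-0.38q$, so $\gamma-\bar{\mathcal E}(q)\ge0.21q>aq^2$.

For $0.25\le q\le0.4$, take $y=1$. Then $\bar{\mathcal E}(q)+aq^2\le\sqrt{(1.25-q)\log2}+0.71q^2$. The right side is convex on this interval and is below $0.882<\gamma$ at both endpoints.

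For $0.4\le q\le0.7$, let $y\to0$. It suffices to show that $\sqrt{1-q}+aq^2-\gamma<0$. The derivative in $q$ has the sign of $4aq\sqrt{1-q}-1$, which is concave and positive at $0.7$. So the maximum is at an endpoint. At each endpoint the expression decreases with $\gamma$, taking the dependence of $a$ on $\gamma$ into account. For $\gamma=0.89$, both endpoint values are below $-0.003$. □

**Proof of Theorem 4.** Put $\bar U=U/\sqrt{nN\xi'(1)}$. Lemma A6 gives $\bar U\ge\gamma$. By Lemma A7, for $0<q\le0.7$,

$$
\frac{\bar U-\bar{\mathcal E}(q)}{q^2}>\frac{\bar U-\gamma}{0.64}+a=\frac{\bar U-\bar{\mathcal E}(0.8)}{0.8^2}.
$$

Since $c_k\ge0$, the function $\varphi(\rho q)/q^2$ is nondecreasing. Thus $q=0.8$ gives a smaller quotient in (4) than any $q\le0.7$, and so $q_*>0.7$. The same argument with $\gamma$ in place of $\bar U$ applies to $\alpha_m$. This proves (6), because $\sqrt{\xi'(1)}=m\mu\kappa_m$.

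By (A10), $\hat s$ approaches the set of global maximizers of (A11) that lie in $[0.7,1]$. For $\alpha=\infty$ this proves (7), so let $\alpha<\infty$. For $s=1-x^2\ge0.69$, the derivative of (A11) with respect to $x$ is

$$
m\mu\big(\kappa_m/\alpha-D(x)\big).
$$

It is positive at $x=0$. Each maximizer in question is therefore an interior local maximum, and solves (7). The function $D$ is strictly concave, since $x(\sigma^2+\rho x^2)^{m/2-1}$ has a strictly increasing derivative. Hence (7) has at most two roots. If there are two, the larger is a strict local minimum. The maximizer is thus the smallest root. □

**Proof of Corollary 5.** Formula (6) can be written as

$$
\alpha_m=\min_{0.7\le q\le1}\big(\gamma-\sqrt{1-q}\big)R_m(\rho q),\qquad R_m(u)=\frac{\big(\sum_k2k\omega_kd_k^2\big)^{1/2}}{\sum_kd_ku^k}. \tag{A13}
$$

Let $\sigma=0$. Since $\gamma$ is nondecreasing in $m$, strict monotonicity of $\alpha_m$ follows once $\partial_m\log R_m(q)>0$ for $3\le m<4$ and $q\ge0.7$.

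Put $h_k=-\partial_m\log d_k=\sum_{j=2}^{k-1}(2j-m)^{-1}$. Then $h_2=0$ and $h_3\le h_k\le(k-2)h_3$ for $k\ge3$. Let $\beta_k$ be the probability weights proportional to $d_kq^k$. Since $d_k=O(k^{-5/2})$ and $\omega_k=O(\sqrt k)$, we may differentiate termwise:

$$
\partial_m\log R_m(q)=\sum_k(\beta_k-a_k)h_k\ge h_3\Big[1-\beta_2-\sum_k(k-2)a_k\Big].
$$

Put $t=4-m\in(0,1]$. From $d_3=t/6$ and $d_4\ge t/24$ we get $d_3q+d_4q^2\ge0.137t$, and hence $1-\beta_2\ge0.12t$. For $k\ge3$, $d_k$ is at most $t$ times its value at $m=3$. Therefore

$$
\sum_k(k-2)a_k\le t^2\,\frac{r-2}{2a_2}\Big|_{m=3}\le0.11t^2,
$$

and the derivative is positive.

Now let $m<m'$. We always have $N_*(m')\ge\max\{\alpha_{m'}\sqrt{nN},\,cn^{m'/2}\}$. If $N\ge Cn^{m-1}$, then $N_*(m)=\alpha_m\sqrt{nN}$. Otherwise $N_*(m)=O(n^{m/2})=o(N_*(m'))$. This proves the first assertion.

Finally, as $\rho\to0$, we have $\rho^2R_m(\rho q)\to\sqrt{4\omega_2/a_2}\,/q^2$ uniformly on $[0.7,1]$. Here $a_2=1$ for $m=4$ and $a_2<0.936$ for $m=3$. Since $\sqrt{1-q}<0.548$, (A12) and (A13) give

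$$
\liminf_{\sigma\to1}\frac{\alpha_3}{\alpha_4}\ge\frac1{\sqrt{0.936}}\cdot\frac{0.89-0.548}{0.898-0.548}>1.\qquad\square
$$
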